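# Multilevel Search for Sample-Optimal Planning in Expectiminimax Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with access to a simulator must often choose a move in an environment where decisions alternate with random transitions. The number of simulator calls this requires has not been determined, because the known upper bounds pay heavily for each random transition and the known lower bounds do not. We settle the question up to an absolute constant per level of the tree. For horizon $H$, $b$ actions, accuracy $\varepsilon$ and at most $c\ge\ln^2 b$ outcomes per transition, the minimax sample complexity is
$$2^{\pm O(H)}\,\frac{b^H\Lambda^{H-1}}{\varepsilon^2},\qquad \Lambda=1+\min\Big\{\ln c,\ \frac{\ln(1/\varepsilon)}{H}\Big\}.$$
At high accuracy, a chance node with $c$ outcomes therefore multiplies the cost by $\Theta(\log c)$, where earlier tree searches pay $c$. The upper bound covers two-player games with unknown transitions. The lower bound already holds for one player and known transitions. It shows in particular that the Monte Carlo rate $\varepsilon^{-2}$ is unattainable on general state spaces, even with two actions and two decisions.

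## 1 Introduction

Monte Carlo planning selects an action in a Markov Decision Process (MDP), or in a turn-based stochastic game, by sampling the tree of possible futures. This *expectiminimax tree* alternates between decision nodes and chance nodes. Kearns, Mansour and Ng (2002) showed that the number of samples need not depend on the size of the state space. They also proved an exponential lower bound, and left a large gap between the two bounds open. The gap comes from the chance nodes. A deterministic tree with noisy leaves needs about $b^H/\varepsilon^2$ samples. Each layer of chance nodes multiplies the known upper bounds by $c$, by a power of $1/\varepsilon$, or by $\log^2(1/\varepsilon)$, depending on the method.

**Contributions.** We determine the cost of a layer of chance nodes up to an absolute constant, with no assumption on the gaps between action values.

1. We give a planner that uses $2^{O(H)}b^H\Lambda^{H-1}\varepsilon^{-2}\ln(1/\delta)$ samples in expectation. With probability $1-\delta$, it returns an $\varepsilon$-optimal action and an $\varepsilon$-accurate value.
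2. We prove that either task needs $2^{-O(H)}b^H\Lambda^{H-1}\varepsilon^{-2}$ samples. To our knowledge, this is the first lower bound for this problem that charges an unbounded factor for every layer of chance nodes.
3. We deduce that, for a fixed horizon and an unrestricted state space, the sample complexity is $\Theta(b^H\varepsilon^{-2}\log^{H-1}(1/\varepsilon))$.

Section 2 fixes the model. Section 3 describes the planner and states the bounds, and Section 4 supplies its comparison routine. The proofs are in the Appendix.

### 1.1 Related Work

For $H=1$, the problem is PAC best-arm identification, whose complexity is $\Theta(b\varepsilon^{-2}\log(1/\delta))$ (Mannor and Tsitsiklis 2004; Even-Dar, Mannor and Mansour 2006). Deeper trees with noisy leaves and no chance nodes are studied by Kaufmann and Koolen (2017), and more recently by Nameki et al. (2026) and Chen and Chen (2026). We concentrate on work that bears on chance nodes.

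**Planning with a simulator.** Sparse sampling (Kearns, Mansour and Ng 2002) and its version for games (Lanctot et al. 2013) pay a power of $1/\varepsilon$ per level. TrailBlazer (Grill, Valko and Munos 2016) and MDP-GapE (Jonsson et al. 2020) adapt to easy instances. With $c$ outcomes, their worst-case bounds have branching factor $bc$. For MDP-GapE the bound is $b^Hc^{H-1}\varepsilon^{-2}$, up to logarithms and powers of $H$. We take from TrailBlazer the use of separate bias and variance parameters, and its treatment of chance nodes.

**Multilevel Monte Carlo.** The standard multilevel allocation (Giles 2008) loses a factor $\log^2(1/\varepsilon)$ at each nonsmooth nesting. Giles and Goda (2019) recover the rate $\varepsilon^{-2}$ for one nested maximum, under margin conditions. Syed and Wang (2023) obtain $\varepsilon^{-2-o(1)}$ for any fixed number of Lipschitz nestings. We use the random truncation of Rhee and Glynn (2015). Our saving comes from a selection rule whose choice changes little over all precisions together. This rule builds on random-order scans (Falahatgar et al. 2017) and staged challenges (Assadi and Wang 2020).

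**Lower bound techniques.** Matching moments is a classical way to hide an average of absolute values (Lepski, Nemirovski and Spokoiny 1999; Cai and Low 2011). Wang et al. (2022) prove adaptive lower bounds for other functionals of a population of arms. Our reduction uses coins priced by their squared bias (Ben-David and Blais 2020) and a maximal agreement coupling (Völlering 2016). The new step is an inequality that controls all scales at once and can be iterated through the tree.

## 2 Preliminaries

**Expectiminimax trees.** Let $H\ge1$, $b\ge2$ and $c\in\{1,2,\dots,\infty\}$. A *decision node* of height $h\in\{1,\dots,H\}$ is labelled max or min. It has $b$ children, which are *action nodes* of height $h-1$. Action nodes are the chance nodes of the tree.

A *query* to an action node of height $h$ returns an independent draw of a reward $r$ and, if $h\ge1$, of a *successor* $u$, which is a decision node of height $h$. The law of this draw is unknown. It has at most $c$ possible successors, where $c=\infty$ allows countably many. Rewards are nonnegative and sum to at most $1$ along every path. The root is a max node of height $H$.

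The *value* of an action node is $V(a)=\mathbb E[r+V(u)]$, with $V(u)$ omitted at height $0$. The value of a decision node is the maximum or minimum of the values of its children, according to its label. Trees with only max nodes are unrolled MDPs.

**Planners.** A planner knows $H,b,c$. It may adaptively query any child of the root or of a decision node it has observed. It sees the labels of these nodes and recognises repeated successors. Its *cost* is its expected number of queries.

**Standard facts.** The letter $C$ denotes absolute constants that may change from line to line, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Let $\|X\|_{\rm sg}=\inf\{K:\mathbb E e^{X^2/K^2}\le2\}$. Suppose that each $X_i$ has $\|X_i\|_{\rm sg}\le K$. Then:

- the centred average of $c$ independent such variables has norm at most $CK/\sqrt c$ (Vershynin 2018, §2.6);
- $\|\max_{i\le b}|X_i|\|_{\rm sg}\le CK\sqrt{\ln b}$ (van der Vaart and Wellner 1996, Lemma 2.2.2).

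We also use the *change-of-measure bound*. If an adaptive algorithm distinguishes two environments with error at most $1/3$ in each, then, in the first, the expected sum of the Kullback–Leibler divergences of its observations is at least $\frac13\ln2$. This follows from the chain rule and data processing; see Kaufmann, Cappé and Garivier (2016, Lemma 1).

## 3 Multilevel Search

### 3.1 Problem Statement

**Definition 1 (Planning problem).** *Action selection* asks for a child $a$ of the root with $V(a)\ge V(\mathrm{root})-\varepsilon$. *Value estimation* asks for a number within $\varepsilon$ of $V(\mathrm{root})$. For either task, $N(H,b,c,\varepsilon)$ is the least worst-case cost of a planner that succeeds with probability at least $3/4$ on every tree.

Throughout, $\Lambda=1+\min\{\ln c,\ \ln(1/\varepsilon)/H\}$.

### 3.2 Method Overview

Each recursive call receives a node and two budgets.

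**Definition 2.** For $0<\sigma\le t\le1$, a *$(\sigma,t)$-estimate* of a node $v$ is a random variable $Y$ with $|\mathbb EY-V(v)|\le\sigma$ and $\|Y-V(v)\|_2\le t$.

An action node averages its successors, so their estimates can be about $\sqrt c$ times noisier than its own. Their bias cannot be larger. A decision node must therefore produce a cheap, noisy estimate with very small bias, which involves about $\log(t/\sigma)$ levels of precision.

The usual multilevel estimator pays for the number of levels twice, once in cost and once in variance. We avoid the second payment. We keep an incumbent action, replace it only when a challenger is clearly better, and add a correction only at levels where the incumbent changes. The total variance of these corrections turns out to be independent of the number of levels and of $b$.

### 3.3 The Planner: Accuracy and Optimality Guarantees

We describe max nodes. Min nodes are treated by negating all estimates. Every call uses fresh randomness.

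The routine $\mathrm{Compare}(i,j,s,\ell)$ of Section 4 accepts or rejects a challenger $j$ against an incumbent $i$, at precision $s$ and confidence parameter $\ell$.

**Definition 3 (Selection).** Given a max node, $t\in(0,1]$ and an integer $K\ge0$, let
$$t_k=2^{-k}t,\qquad s_{j,k}=t_k(j/b)^{1/4},\qquad \ell_k=K-k+4\log_2b .$$
Number the children $1,\dots,b$ uniformly at random, and make child $1$ the incumbent. In round $k=0,\dots,K$, for $j=1,\dots,b$ in turn, run $\mathrm{Compare}(\text{incumbent},j,s_{j,k},\ell_k)$, and make $j$ the incumbent if it is accepted. Let $a_k$ be the incumbent at the end of round $k$.

**Algorithm 1: $\mathrm{Est}(v,\sigma,t)$**

*If $v$ is an action node:*

1. Query it $\lceil4/t^2\rceil$ times. Let $\bar r$ be the mean reward and $\hat p_u$ the frequency of each observed successor $u$.
2. Return $\bar r+\sum_u\hat p_u\,\mathrm{Est}\big(u,\ \sigma/4,\ t/(4\sqrt{\hat p_u})\big)$.

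*If $v$ is a decision node:*

1. Divide $\sigma$ and $t$ by a sufficiently large absolute constant $C_0$. Let $K=\lceil\log_2(t/\sigma)\rceil$ and $\rho=b^{-1/4}$.
2. Draw $\tau\in\{0,\dots,K\}$ with $\mathbb P(\tau\ge k)=4^{-k}$. Run rounds $0,\dots,\tau$ of the selection.
3. Let $Y_0=\mathrm{Est}(a_0,\rho t_K,\rho t_0)$.
4. For $1\le k\le\tau$, let $D_k=0$ if $a_k=a_{k-1}$. Otherwise let
$$D_k=\mathrm{Est}(a_k,\rho t_K,\rho t_k)-\mathrm{Est}(a_{k-1},\rho t_K,\rho t_k).$$
5. Return $Y_0+\sum_{k=1}^{\tau}4^kD_k$.

At the root, the planner runs the selection $\lceil\log_2(2/\delta)\rceil$ times with $K=0$ and $t=\varepsilon/20$. It scores each distinct winner by the median of $\lceil C\ln(1/\delta)\rceil$ independent $(\varepsilon/8,\varepsilon/8)$-estimates. It returns the highest-scoring action and its score.

**Theorem 1 (Upper bound).** *For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, the planner solves both tasks with probability at least $1-\delta$, at cost at most $C^Hb^H\Lambda^{H-1}\varepsilon^{-2}\ln(1/\delta)$.*

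The lower bound excludes only action sets that are exponentially large in $\sqrt c$.

**Assumption 1.** $c\ge\ln^2b$.

**Theorem 2 (Lower bound).** *Under Assumption 1, for $\varepsilon\le1/24$ and either task,*
$$N(H,b,c,\varepsilon)\ge C^{-H}b^H\Lambda^{H-1}\varepsilon^{-2}.$$
*This holds even if all decision nodes are max nodes, the transitions are known, and every leaf can be queried directly.*

**Corollary 1 (Fixed horizon).** *Under the same conditions, with constants depending only on $H$,*
$$N(H,b,c,\varepsilon)=\Theta\Big(b^H\varepsilon^{-2}\big(1+\ln\min\{c,1/\varepsilon\}\big)^{H-1}\Big).$$

**Discussion.** The two theorems identify the effective branching factor of expectiminimax search as $\Theta(b\Lambda)$. Up to a constant per level, neither an opponent nor unknown transition probabilities make the worst case harder. Taking $H=b=2$ and $c=\infty$ gives $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$. Some condition, such as a margin, is therefore necessary for the $\varepsilon^{-2}$ rates known for nested maxima.

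Our bounds concern the worst case, and gap-dependent bounds can be smaller on easy instances. We do not determine the constant per level or the best dependence on $\delta$.

## 4 Implementation

A comparison must rarely accept a bad challenger, yet most comparisons must be cheap. We achieve both by testing in stages, with a passing mark that decreases. A challenger that survives the early stages is then very unlikely to fail a late, expensive one.

**Definition 4 (Comparison).** In $\mathrm{Compare}(i,j,s,\ell)$, a *vote* is favourable if
$$\mathrm{Est}(j,s/32,s/32)-\mathrm{Est}(i,s/32,s/32)>2s .$$
Stage $r=0,1,\dots$ casts $m_r=16\cdot8^r$ fresh votes. It is passed if the favourable fraction is at least $\frac14+2^{-r-1}$. The routine rejects as soon as a stage is failed. It accepts on passing the first stage with $m_r\ge\ell$.

The only data structure that the planner needs, besides its recursion stack, is a table for grouping equal successors.

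## 5 Conclusion

We have determined the minimax sample complexity of planning in expectiminimax trees up to a constant per level. A layer of chance nodes costs one logarithm, and these logarithms multiply across layers. A natural next question is whether the same dependence on $c$ can be combined with gap-dependent guarantees.

## A Appendix

### A.1 Proof of Theorem 1

**Theorem 1 (Upper bound).** *For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, the planner solves both tasks with probability at least $1-\delta$, at cost at most $C^Hb^H\Lambda^{H-1}\varepsilon^{-2}\ln(1/\delta)$.*

Let $\kappa=1$ if $\ln c\le\ln(1/\varepsilon)/H$, and $\kappa=0$ otherwise. Define
$$\varphi(\sigma,t)=(t^\kappa/\sigma)^{1/\Lambda}\ge1 .$$
This function is nondecreasing in $t$. It satisfies $\varphi(\varepsilon,\varepsilon)\le e^H$, and $\varphi(\sigma/\lambda,t)\le\lambda\varphi(\sigma,t)$ for $\lambda\ge1$.

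A node $v$ has *rate* $A$ if, for all $0<\sigma\le t\le1$, $\mathrm{Est}(v,\sigma,t)$ is a $(\sigma,t)$-estimate and costs at most $At^{-2}\varphi(\sigma,t)$. Each call is decided on before its samples are drawn, so the expected costs of calls add.

**Lemma 1 (Action nodes).** *An action node of height $0$ has rate $5$. An action node whose successors have rate $A$ has rate $5+128A$.*

*Proof.* The node is queried at most $5/t^2$ times. Hence $\hat p_u\ge t^2/5$, and the recursive parameters are admissible.

Let $Y$ be the output and $Z=\bar r+\sum_u\hat p_uV(u)$. The variable $Z$ is an average of independent variables in $[0,1]$ with mean $V(v)$, so $\|Z-V(v)\|_2\le t/4$. Given the queries, $Y-Z$ has mean at most $\sigma/4$ in absolute value, and variance at most $\sum_u\hat p_u^2\,t^2/(16\hat p_u)=t^2/16$. Thus $Y$ is a $(\sigma,t)$-estimate.

The recursive calls cost at most $64At^{-2}\varphi(\sigma,t)\sum_u\hat p_u^{\,1-\kappa/(2\Lambda)}$. If $\kappa=0$, the sum equals $1$. If $\kappa=1$, concavity bounds it by $c^{1/(2\Lambda)}\le\sqrt e<2$. ∎

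In Lemmas 2–4, $v$ is a max node whose children have rate $A$.

**Lemma 2 (Comparison).** *Let $x=V(j)-V(i)$ and $\ell\ge1$. Then $\mathrm{Compare}(i,j,s,\ell)$ has the following properties.*

1. *If $x\le s$, it accepts with probability at most $2^{-\ell}(2-x/s)^{-8}$.*
2. *If $x\ge3s$, it rejects with probability at most $(s/x)^8$.*
3. *Its expected number of votes is at most $C(1+\ell\,\mathbb P(\text{accept}))$.*

*Proof.* In the first two cases, $\lambda=|x/s-2|\ge1$. The difference computed in a vote has $L^2$ error at most $s/16$. By Chebyshev's inequality, the vote is wrong with probability at most $2^{-8}\lambda^{-2}$. The probability that at least a quarter of the votes of stage $r$ are wrong is then at most
$$2^{m_r}(2^{-8}\lambda^{-2})^{m_r/4}\le2^{-m_r}\lambda^{-8}.$$
All passing marks lie in $[\frac14,\frac34]$. Applying the bound to the last stage gives (1). Summing it over the stages and using $\lambda\ge x/(3s)$ gives (2), since $2^{-15}3^8<1$.

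For any $x$, passing stage $r$ and failing stage $r+1$ requires two independent fractions with the same mean to differ by at least $2^{-r-2}$. By Hoeffding's inequality, this has probability at most $\exp(-m_r4^{-r-2})=e^{-2^r}$. Rejecting runs therefore contribute at most $16+C\sum_r8^re^{-2^r}\le C$ votes in expectation. An accepting run casts at most $C\ell$ votes. ∎

**Lemma 3 (Selection).** *Run all rounds $0,\dots,K$. Let $G_k$ be the largest gap $V(v)-V(a)$ of any incumbent $a$ from the end of round $k$ onwards. Let $\pi_{j,k}$ be the probability that the $j$-th comparison of round $k$ accepts. Then:*

1. *$\|G_k\|_4\le5t_k$ for every $k$;*
2. *$\sum_k\pi_{j,k}\le C/j$ for every $j$;*
3. *$\sum_{k\ge1}t_k^{-2}\,\mathbb E\big(V(a_k)-V(a_{k-1})\big)^2\le C$.*

*Proof.* Write $(j,k)$ for the $j$-th comparison of round $k$. Let $x_{j,k}$ be the challenger's value minus the incumbent's value in that comparison.

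*Part (1).* Consider the comparison in round $k$ whose challenger is a fixed best child. Afterwards the gap is $0$ if it accepts, and $x$ if it rejects. By Lemma 2(2), this gap has $L^4$ norm at most $3t_k$.

A later comparison, in round $k'\ge k$, raises the gap by at most $\max(-x,0)\mathbf 1\{\text{accept}\}$. By Lemma 2(1), this has $L^4$ norm at most $2^{-\ell_{k'}/4}t_{k'}\le t_{k'}/b$. These norms sum to at most $2t_k$, which proves (1).

*An ideal process.* Call an acceptance *spurious* if $x_{j,k}\le s_{j,k}$. Let $E_k$ be the event that one occurs in rounds $0,\dots,k$. By Lemma 2(1),
$$\mathbb P(E_k)\le2b^{-3}2^{-(K-k)}.\tag{1}$$
The *ideal process* uses the same randomness but treats spurious acceptances as rejections. Outside $E_k$, it agrees with the real process through round $k$. Its incumbent's value never decreases, and it accepts each child at most once. We analyse this process first.

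Fix the numbering and a position $j$. Let $n_j$ be the number of positions $i\le j/81$ with $V(i)\ge V(j)$. Call a comparison $(i,k)$ *critical* if
$$V(\text{incumbent})<V(j)\le V(i)\quad\text{and}\quad x_{i,k}\ge3s_{i,k}.$$
Once a critical comparison accepts, no later comparison is critical. Let $W_j$ be the product of $(x/s)^2$ over all rejected critical comparisons, an empty product being $1$.

By Lemma 2(2), a critical comparison satisfies $\mathbb E[(x/s)^2\mathbf 1\{\text{reject}\}\mid\text{past}]\le3^{-6}$. Summing over the possible numbers of rejections gives $\mathbb EW_j\le\sum_{n\ge0}3^{-6n}\le2$, for every numbering.

Now let $m=\lfloor j/81\rfloor$, and break ties between children in a fixed way. Under the random numbering, the rank of position $j$ among the positions $\{1,\dots,m,j\}$ is uniform. Hence $\mathbb E\,9^{-n_j}\le\frac{9}{8(m+1)}$, and
$$U_j:=9^{-n_j}W_j\quad\text{satisfies}\quad\mathbb EU_j\le C/j.\tag{2}$$

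Suppose that $j$ is accepted in round $k$. All earlier incumbents then have value below $V(j)$. Each position $i$ counted by $n_j$ satisfies
$$x_{i,k}\ge x_{j,k}>s_{j,k}\ge3s_{i,k},$$
so $(i,k)$ was critical and was rejected. Therefore $U_j\ge1$. By (2), the ideal process accepts $j$ with probability at most $C/j$.

If moreover $k\ge1$, then $(j,k-1)$ was also rejected. It was critical unless $x_{j,k-1}<3s_{j,k-1}$. In both cases,
$$x_{j,k-1}^2\le9s_{j,k-1}^2U_j=36\,t_k^2(j/b)^{1/2}U_j .$$
When $a_k\ne a_{k-1}$, the child $j=a_k$ was accepted in round $k$, and $0<V(a_k)-V(a_{k-1})\le x_{j,k-1}$. Each $j$ is accepted at most once. So, for the ideal process, the sum in part (3) is at most
$$36\sum_j(j/b)^{1/2}\,\mathbb EU_j\le C\sum_j(jb)^{-1/2}\le C.$$

*The real process.* By (1), the sum in part (2) exceeds its ideal value by at most $\sum_k\mathbb P(E_k)\le4b^{-3}$. For part (3), the Cauchy–Schwarz inequality gives
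$$\mathbb E\big[(V(a_k)-V(a_{k-1}))^2\mathbf 1_{E_k}\big]\le\|G_{k-1}\|_4^2\,\mathbb P(E_k)^{1/2}\le100\,t_k^2\,\mathbb P(E_k)^{1/2},$$
and $\sum_k\mathbb P(E_k)^{1/2}\le C$. ∎

**Lemma 4 (Decision nodes).** *The node $v$ has rate $Cb\Lambda A$. A selection with $K=0$ costs at most $CbAt^{-2}\varphi(t,t)$.*

*Proof.* Let $\sigma,t$ be the parameters after division by $C_0$, so that $\sigma/2<t_K\le\sigma$. For the analysis, generate all rounds and all $D_k$, independently of $\tau$. By Lemma 3(2),
$$J:=\sum_{k\ge1}\mathbb P(a_k\ne a_{k-1})\le C\ln b\le Cb^{1/4}.$$

*Bias.* The output $Y$ has mean $\mathbb EY_0+\sum_{k=1}^K\mathbb ED_k$. The true values telescope, so
$$|\mathbb EY-\mathbb EV(a_K)|\le(1+2J)\rho t_K\le C\sigma.$$
Lemma 3(1) then gives $|\mathbb EY-V(v)|\le C\sigma$.

*Second moment.* We have $\|Y_0-V(v)\|_2\le6t$ and
$$\mathbb ED_k^2\le2\,\mathbb E(V(a_k)-V(a_{k-1}))^2+8\rho^2t_k^2\,\mathbb P(a_k\ne a_{k-1}).$$
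By Lemma 3(3) and the bound on $J$, $\sum_k4^k\mathbb ED_k^2\le Ct^2$. Minkowski's inequality and Young's convolution inequality give
$$\mathbb E\Big(\sum_{k\le\tau}4^kD_k\Big)^2\le\sum_n\Big(\sum_{k\le n}2^{k-n}\cdot2^k\|D_k\|_2\Big)^2\le4\sum_k4^k\mathbb ED_k^2\le Ct^2 .$$
None of these constants depends on $C_0$. A large enough $C_0$ therefore yields the requested bias and error.

*Cost.* Level $k$ is run with probability $4^{-k}$, and $4^{-k}t_k^{-2}=t^{-2}$. So $Y_0$ and the corrections cost at most
$$(1+2J)A\rho^{-2}t^{-2}\varphi(\rho t_K,t)\le CbAt^{-2}\varphi(\sigma,t).$$
One vote in comparison $(j,k)$ costs at most
$$2A(32/s_{j,k})^2\varphi(s_{j,k}/32,t)\le CAt_k^{-2}(b/j)^{3/4}2^{-(K-k)/\Lambda}\varphi(\sigma,t).$$
By Lemma 2(3), the comparisons cost at most $CAt^{-2}\varphi(\sigma,t)$ times
$$\sum_{j,k}(b/j)^{3/4}\,2^{-(K-k)/\Lambda}(1+\ell_k\pi_{j,k}).\tag{3}$$
We have $\sum_j(b/j)^{3/4}\le4b$ and $\sum_k2^{-(K-k)/\Lambda}\le C\Lambda$. Also $\ell_k2^{-(K-k)/\Lambda}\le C(\Lambda+\ln b)$. With Lemma 3(2), the sum (3) is at most
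$$Cb\Lambda+C(\Lambda+\ln b)\,b^{3/4}\sum_jj^{-7/4}\le Cb\Lambda.$$
For $K=0$, it is at most $4b+Cb^{3/4}\ln b\le Cb$. Undoing the division by $C_0$ changes the cost bound by a factor of at most $C_0^3$. ∎

*Proof of Theorem 1.* Lemmas 2–4 apply to min nodes by negation. By Lemmas 1 and 4 and induction on the height, the children of the root have rate $A=5(Cb\Lambda)^{H-1}$.

By Lemma 3(1) and Markov's inequality, each selection at the root returns an action with gap above $\varepsilon/2$ with probability at most $1/16$. So, with probability at least $1-\delta/2$, some winner has gap at most $\varepsilon/2$.

There are at most $\min\{b,\lceil\log_2(2/\delta)\rceil\}$ distinct winners. By the inequalities of Chebyshev and Hoeffding, all their scores are accurate to $\varepsilon/4$ with probability at least $1-\delta/2$. On these two events, both outputs are correct.

The selections and the scores each cost at most $CbA\varepsilon^{-2}\varphi(\varepsilon,\varepsilon)\ln(1/\delta)$. Since $\varphi(\varepsilon,\varepsilon)\le e^H$, the theorem follows. ∎

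### A.2 Proof of Theorem 2

**Theorem 2 (Lower bound).** *Under Assumption 1, for $\varepsilon\le1/24$ and either task, $N(H,b,c,\varepsilon)\ge C^{-H}b^H\Lambda^{H-1}\varepsilon^{-2}$. This holds even if all decision nodes are max nodes, the transitions are known, and every leaf can be queried directly.*

All trees below have only max nodes. Their only rewards are Bernoulli rewards at the leaves, that is, at the action nodes of height $0$. We count only queries to leaves, and we may assume that the planner has finite worst-case cost.

**The case of bounded $\Lambda$.** Take deterministic transitions. Give mean $\frac12+3\varepsilon$ to the leaves below the first root action, and mean $\frac12$ to the other $(b-1)b^{H-1}$ leaves. Raising any one of the latter to $\frac12+6\varepsilon$ yields a tree whose correct answers are disjoint from the original ones. By the change-of-measure bound, each such leaf is queried at least $1/(C\varepsilon^2)$ times in expectation.

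Hence $N\ge b^H/(C\varepsilon^2)$. This proves the theorem when $H=1$, or when $\Lambda$ is below any fixed absolute constant.

**The hard distribution.** From now on, $d=H-1\ge1$ and $\Lambda$ exceeds a large absolute constant. If $c=\infty$, replace it by a finite value large enough to preserve $\Lambda$ and Assumption 1. Set
$$L=\lfloor\Lambda/16\rfloor,\qquad\eta=16\cdot32^d\varepsilon,\qquad R_h=2^{(d-h)L}\eta\quad(0\le h\le d+1).$$
Then $L\le\log_2(1/\varepsilon)/d-10$, which gives $R_0\le\frac12$. Moreover, $c/\ln b\ge\sqrt c$ and $\ln c\ge\Lambda-1$. Therefore
$$4^L\sqrt{(\ln b)/c}\le\gamma,\tag{4}$$
where the absolute constant $\gamma>0$ can be made as small as we wish by raising the threshold on $\Lambda$.

Let $\nu^+$ be uniform on $\{-\frac12,\frac12\}$. Let $\nu^-$ put mass $\frac18$ on each of $\pm1$, and mass $\frac34$ on $0$. These laws have the same first three moments. Their mean absolute values are $\frac12$ and $\frac14$.

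Every action node of height $h\ge1$ has $c$ equally likely successors. The children of each decision node are grouped into $\lfloor b/2\rfloor$ pairs, with possibly one child left over. Each action node of height $h$ receives a hidden *parameter* $\theta\in[-R_h,R_h]$. A leaf with parameter $\theta$ has mean $(1+\theta)/2$.

Parameters are generated from the top down. In *scenario* $1$, the first root action has parameter $\eta/2$ and the others have parameter $0$. Scenario $j\in\{2,\dots,b\}$ differs only in that action $j$ has parameter $\eta$.

Below an action node of height $h\ge1$ with parameter $\theta$, each successor is generated independently, as follows.

- With probability $\frac12$ it is *idle*, and all its children have parameter $0$.
- Otherwise, draw a uniform pair $i$ and a uniform scale $s\in\{2R_h,4R_h,\dots,2^LR_h\}$. Draw a sign $B\in\{\pm1\}$ with mean $\theta/s$, and then $g\sim\nu^B$. The children in pair $i$ have parameters $sg$ and $-sg$. The other children have parameter $0$.

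The *type* of the successor is "idle" or $(i,s)$. Its law does not depend on $\theta$.

We first show that parameters nearly determine values.

**Lemma 5 (Values).** *For $0\le h\le d$, there are numbers $\alpha_h$ and $\beta_h\ge32^{-h}/2$ such that an action node of height $h$ with parameter $\theta$ has expected value $\alpha_h+\beta_h\theta$. For any $b$ such nodes with given parameters, the deviation $Z=\max_a|V(a)-\alpha_h-\beta_h\theta(a)|$ satisfies $\|Z\|_{\rm sg}\le\beta_hR_{h+1}/100$.*

*Proof.* For $h=0$, take $\alpha_0=\beta_0=\frac12$, so that $Z=0$.

Let $h\ge1$, and let $u$ be a successor of an action node of height $h$. Let $Z'$ be the deviation among the children of $u$. Reading $sg$ as $0$ when $u$ is idle, we have
$$\big|V(u)-\alpha_{h-1}-\beta_{h-1}|sg|\big|\le Z'.\tag{5}$$
By induction, conditionally on the children's parameters, $\mathbb EZ'\le\|Z'\|_{\rm sg}\le\beta_{h-1}R_h/100$.

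Let $\mu(s,B)$ be the mean of $V(u)$ given a scale and a sign. It does not depend on $\theta$. By (5),
$$\mu(s,+)-\mu(s,-)\ge\beta_{h-1}s/4-\beta_{h-1}R_h/50\ge\beta_{h-1}s/8 .$$
The law of $B$ is affine in $\theta$. So the expected value of the action node is affine in $\theta$, with slope
$$\beta_h=\frac1{4L}\sum_s\frac{\mu(s,+)-\mu(s,-)}{s}\ge\frac{\beta_{h-1}}{32}.$$

Inequality (5) also gives $\|V(u)-\alpha_{h-1}\|_{\rm sg}\le C\beta_{h-1}R_{h-1}$. The action node averages $c$ independent such values, and $R_{h-1}=4^LR_{h+1}$. Hence
$$\|Z\|_{\rm sg}\le C\sqrt{(\ln b)/c}\;\beta_{h-1}R_{h-1}\le32C\gamma\,\beta_hR_{h+1},$$
by (4). A small enough $\gamma$ completes the induction. ∎

Next we remove the layers of the tree one at a time. An *$h$-algorithm* queries action nodes of height $h$. For each query it chooses an amplitude $w\in[1,1/(2R_h)]$, pays the *price* $w^2$, and receives an independent sign with mean $w\theta$, where $\theta$ is the node's parameter. A planner is a $0$-algorithm that always takes $w=1$.

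**Lemma 6 (Removing a layer).** *Let $1\le h\le d$. Let $\mathcal A$ be an $(h-1)$-algorithm with expected price at most $P$ in every scenario. Then some $h$-algorithm $\mathcal A'$ has the same output law as $\mathcal A$ in every scenario, and expected price at most $CP/(bL)$.*

*Proof.* The algorithm $\mathcal A'$ draws the types of all decision nodes of height $h$ and simulates $\mathcal A$. It answers with fair signs, except for queries to pair $i$ of a node of type $(i,s)$. For such a node, it can *read* the sign $B$ by querying the parent once with amplitude $1/s$, at price $s^{-2}$. We arrange that it rarely needs to.

*Step 1: reading the sign lazily.* A query to the second member of the pair is served by negating an answer for the first. The pair thus has a single history $\omega=(w_1,\xi_1,\dots,w_n,\xi_n)$ of amplitudes and answers. Define
$$f_\omega(z)=\prod_{q\le n}(1+zw_q\xi_q),\qquad F^\pm(\omega)=\mathbb E_{g\sim\nu^\pm}f_\omega(sg),\qquad F=\min(F^+,F^-)>0 .$$
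Given $B$, the answers in $\omega$ must be produced with probability $2^{-n}F^B(\omega)$.

For the next amplitude requested, write $\omega_\xi$ for the history extended by the answer $\xi$. Then $F^B(\omega)=\frac12\sum_\xi F^B(\omega_\xi)$, and consequently $F(\omega)\ge\frac12\sum_\xi F(\omega_\xi)$. The simulation follows two rules.

- While $B$ is unread, answer $\xi$ with probability $F(\omega_\xi)/(2F(\omega))$. With the remaining probability, read $B$ and use the second rule.
- Once $B$ has been read, answer $\xi$ with probability proportional to $(F^B-F)(\omega_\xi)$.

By induction on $n$, given $B$, the history $\omega$ is produced with $B$ unread with probability $2^{-n}F(\omega)$, and with $B$ read with probability $2^{-n}(F^B-F)(\omega)$. Indeed, the total mass that uses the second rule at the next query is
$$2^{-n}\Big(F^B(\omega)-\tfrac12\sum_\xi F(\omega_\xi)\Big)=2^{-n-1}\sum_\xi(F^B-F)(\omega_\xi).$$
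The simulation is therefore exact.

*Step 2: the probability of reading.* Fix a decision node $u$ of height $h$. Condition on the parameters of height $h$, on the internal randomness of $\mathcal A$, and on all randomness used to simulate the other decision nodes, including their signs. Then $\mathcal A$ is a deterministic strategy for querying the children of $u$. Every type and sign has positive probability, so this strategy halts almost surely under each.

Let $\mathbb P_0$ and $\mathbb E_0$ refer to the run in which all answers at $u$ are fair, as they are when $u$ is idle. In that run, let $\omega$ be the final history of pair $i$, and put
$$T_i=\sum_qw_q^2,\qquad M_i=\max\Big\{\sqrt{T_i},\ \max_n\Big|\sum_{q\le n}w_q\xi_q\Big|\Big\}.$$
Neither variable depends on $s$. Doob's inequality gives
$$\mathbb E_0M_i^2\le5\,\mathbb E_0T_i.\tag{6}$$

Under type $(i,s)$, Step 1 shows that $B$ is read with probability $p_{i,s}=1-\mathbb E_0F(\omega)$. Since $\mathbb E_0F^+(\omega)=1$,
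$$p_{i,s}\le\mathbb E_0\big[|F^+-F^-|\,\mathbf 1\{sM_i\le\tfrac12\}\big]+\mathbb E_0\big[F^+\,\mathbf 1\{sM_i>\tfrac12\}\big].\tag{7}$$
For complex $y$, we have $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$. Hence
$$|f_\omega(z)|\le\exp\big(|z|M_i+|z|^2M_i^2/2\big).\tag{8}$$

Consider the first term of (7). If $M_i=0$, the history is empty and $F^+=F^-$. Otherwise, Cauchy's estimate on the circle $|z|=1/M_i$ bounds the coefficient of $z^r$ in $f_\omega$ by $e^{3/2}M_i^r$. The moments of $\nu^+$ and $\nu^-$ agree up to order three. So, when $sM_i\le\frac12$,
$$|F^+-F^-|\le e^{3/2}\sum_{r\ge4}(sM_i)^r\le C(sM_i)^4 .$$

The second term of (7) is the probability, under type $(i,s)$ and sign $+$, that the running value of $M_i$ ever exceeds $1/(2s)$. We may evaluate the likelihood ratio at the first time this happens. One step earlier, (8) bounds it by $e^{5/8}$, and one step multiplies it by at most $\frac32$. This term is therefore at most $3\,\mathbb P_0(sM_i>\frac12)$. Altogether,
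$$p_{i,s}\le C\,\mathbb E_0\min\{1,(sM_i)^4\}.$$

*Step 3: summing over scales.* The scales form a geometric sequence with ratio $2$. For every $M\ge0$, splitting the sum at $sM=1$ gives
$$\sum_ss^{-2}\min\{1,(sM)^4\}\le3M^2,$$
whatever the number of scales. With (6), the expected price that $\mathcal A'$ pays for $u$ is
$$\frac1{2\lfloor b/2\rfloor L}\sum_{i,s}\frac{p_{i,s}}{s^2}\le\frac C{bL}\sum_i\mathbb E_0T_i .$$
The node $u$ is idle with probability $\frac12$. So $\mathcal A$ pays at least $\frac12\sum_i\mathbb E_0T_i$ in expectation on the children of $u$. Removing the conditioning and summing over $u$ proves the lemma. ∎

*Proof of Theorem 2.* Consider a planner that succeeds with probability $3/4$ and has worst-case cost $P$.

By Lemma 5, $\beta_d\eta\ge8\varepsilon$. The same lemma shows that, with probability at least $0.99$, every root action has value within $\beta_d\eta/16$ of $\alpha_d+\beta_d\theta$. On this event:

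- in scenario $j$, action $j$ is the only $\varepsilon$-optimal action;
- an $\varepsilon$-accurate value lies below $\alpha_d+\frac34\beta_d\eta$ in scenario $1$, and above it in every other scenario.

For either task, the output thus distinguishes scenario $1$ from each scenario $j\ge2$ with error at most $1/3$.

Applying Lemma 6 $d$ times gives a $d$-algorithm with the same property and expected price at most $(C/(bL))^dP$. It queries only root actions. Between scenarios $1$ and $j$, a query to action $j$ with amplitude $w$ has divergence $-\frac12\ln(1-w^2\eta^2)\le w^2\eta^2$. Queries to other actions have divergence $0$.

By the change-of-measure bound, the expected price paid in scenario $1$ on each action $j\ge2$ is at least $(\ln2)/(3\eta^2)$. Summing over $j$,
$$P\ge\Big(\frac{bL}{C}\Big)^{d}\,\frac{(b-1)\ln2}{3\eta^2}.$$
Substituting $L\ge\Lambda/32$, $\eta=16\cdot32^d\varepsilon$ and $d=H-1$ gives $P\ge C^{-H}b^H\Lambda^{H-1}\varepsilon^{-2}$. ∎
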